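# A Short Solution of the Restricted Inverse Optimal Value Problem on Shortest Path under $l_\infty$ Norm on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted inverse optimal value problem on shortest paths under the weighted $l_\infty$ norm on trees (RIOVSPT$_\infty$), edge weights are changed within bounds so that a prescribed root–leaf path becomes a shortest one and has length $D$. Zhang, Wang, Li, Jia, Guan and Pardalos proved that the problem can be solved in $O(n\log n)$ time. We give a short, self-contained proof. Measuring distances from both ends of the prescribed path yields the feasibility criterion and the solution from a single formula. The optimal cost is then found by one sort and one depth-first traversal from each end, without a binary search. Separately, the same formula leads to an $O(n)$ algorithm, which answers a question of those authors.

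**Keywords:** Inverse optimal value problem; Tree; Weighted $l_\infty$ norm; Node potential; Linear time.

## 1 Introduction

Inverse shortest path problems, first studied by Burton and Toint [1], ask for the cheapest change of weights that makes a given path shortest. In an inverse optimal value problem, the optimal value is prescribed instead. Ahmed and Guan [2] proved NP-hardness of such a problem for linear programs, and Cui and Hochbaum [3] did so for shortest path lengths.

Zhang et al. [4] combined the two requirements on trees. Let $T=(V,E)$ be a tree with $n\ge2$ nodes and root $v_1$. Let $Y=\{t_0,\dots,t_{r-1}\}$ be its leaves (the nodes without children), and let $P_k$ be the path from $v_1$ to $t_k$. Each edge carries real numbers $l(e)\le w(e)\le u(e)$ and $c(e)>0$, and a real target $D$ is given. With $x(P):=\sum_{e\in P}x(e)$, the weighted $l_\infty$ version is

$$
\textbf{(RIOVSPT}_\infty\textbf{)}\qquad
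\begin{aligned}
\min_x\quad & C(x):=\max_{e\in E}c(e)\,|x(e)-w(e)|\\
\text{s.t.}\quad & x(P_0)=D,\qquad x(P_k)\ge D\quad(t_k\in Y),\\
& l(e)\le x(e)\le u(e)\quad(e\in E).
\end{aligned}\tag{1}
$$

Solving the problem means returning an optimal solution and its cost, or reporting infeasibility. Running times count arithmetic operations and comparisons.

The weighted $l_1$ version was solved in $O(n^2)$ time in [4]. Zhang and Li [5] solved (1) without the equality constraint in $O(n\log n)$ time. The closest work is that of Zhang, Wang, Li, Jia, Guan and Pardalos [6], whose main theorem is that (1) can be solved in $O(n\log n)$ time. They prove it twice. The first proof [6, Theorem 11] starts from the algorithm of [5] and treats three cases, one of them through a parametric greedy subproblem. The second [6, Theorem 12] is the simplest earlier proof we know. It turns a feasibility theorem of [4] into three families of margins, brackets the optimum by binary search, interpolates within the bracket, and builds a solution by filling $P_0$.

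Our proof consists of one lemma and one loop. Lowering an edge is the same as lengthening a reversed arc of opposite weight. The root $v_1$ and the leaf $t_0$ then play the same role, and a solution is simply the minimum of two distance functions. The loop visits the resulting constraints in depth-first order and raises the budget only when the current constraint forces it to.

Several ingredients are borrowed.

- Attainable budgets, truncated bounds and their breakpoints come from [6], whose linear programming baseline also uses node distances. The inequalities in our Lemma 1, once written out, are the margin conditions of [6].
- Formula (7) is McShane's extension formula [7] for an asymmetric distance (see [8]). It is also the standard shortest-path solution of difference constraints.
- Our budget update is a Newton step, as in the variable-fixing method of Bitran and Hax [9] for a single constraint. Bérczi, Mendoza-Cadena and Varga [10] give a Newton-type algorithm for general inverse problems with bounds under the weighted $l_\infty$ norm, with a pseudo-polynomial number of iterations.
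- The linear-time supplement uses the prune-and-search method of Megiddo [11] and Dyer [12]. Carlson and Eppstein [13] and Stout [14] apply similar pruning to other problems on trees.

No result from these papers is assumed in the proof of the main theorem.

Sections 2.1 and 2.2 contain that entire proof. Section 2.3 improves the bound to $O(n)$. Section 3 gives an example and a comparison with [6], and Section 4 contains closing remarks.

## 2 Solving the problem (RIOVSPT$_\infty$)

### 2.1 Definitions and feasibility

**Definition 1** [6]. A budget $B\ge0$ is *attainable* if (1) has a feasible solution of cost at most $B$.

**Definition 2.** Replace each edge $e=(p,v)$, where $p$ is the father of $v$, by two arcs:

- the arc $a=(p,v)$, with $(w_a,u_a,c_a):=(w(e),\,u(e),\,c(e))$;
- the arc $a=(v,p)$, with $(w_a,u_a,c_a):=(-w(e),\,-l(e),\,c(e))$.

The *length* of an arc $a$ at budget $B\ge0$ is

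$$f_a(B):=\min\{w_a+B/c_a,\ u_a\}.\tag{2}$$

Let $P_{s,t}$ be the simple directed path from $s$ to $t$, and let $d_B(s,t)$ be its length.

Clearly $d_B(s,t)$ is nondecreasing in $B$. Since $f_a(B)\ge w_a$, two opposite arcs have nonnegative total length. Hence $P_{s,t}$ is a shortest walk from $s$ to $t$, and

$$d_B(s,z)\le d_B(s,y)+f_{(y,z)}(B)\quad\text{for every node }s\text{ and arc }(y,z).\tag{3}$$

Weight vectors $x$ correspond bijectively to *potentials* $\pi:V\to\mathbb R$ with $\pi(v_1)=0$, through $x(e)=\pi(v)-\pi(p)$ for $e=(p,v)$. Under this correspondence $x(P_k)=\pi(t_k)$. Put

$$S:=\{v_1,t_0\},\qquad Z:=\{v_1\}\cup Y,\qquad h(v_1):=0,\qquad h(t):=D\quad(t\in Y).$$

The conditions $l(e)\le x(e)\le u(e)$ and $c(e)|x(e)-w(e)|\le B$ together say that $x(e)\le f_{(p,v)}(B)$ and $-x(e)\le f_{(v,p)}(B)$. So the feasible solutions of cost at most $B$ correspond exactly to the functions $\pi$ with

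$$\pi(z)\le\pi(y)+f_{(y,z)}(B)\quad\text{for every arc }(y,z),\tag{4}$$

$$\pi\le h\ \text{ on }S,\qquad \pi\ge h\ \text{ on }Z.\tag{5}$$

As $S\subseteq Z$, condition (5) includes $\pi(v_1)=0$ and $\pi(t_0)=D$.

**Lemma 1.** *A budget $B\ge0$ is attainable if and only if*

$$d_B(s,t)\ge h(t)-h(s)\qquad\text{for all }s\in S,\ t\in Z.\tag{6}$$

*In that case (4) and (5) are satisfied by*

$$\pi_B(v):=\min_{s\in S}\{h(s)+d_B(s,v)\}.\tag{7}$$

*Proof.* **Necessity.** Let $\pi$ satisfy (4) and (5). Summing (4) along $P_{s,t}$ gives $d_B(s,t)\ge\pi(t)-\pi(s)\ge h(t)-h(s)$.

**Sufficiency.** Add $h(s)$ to both sides of (3) and minimize over $s\in S$. This gives (4) for $\pi_B$. We have $\pi_B\le h$ on $S$ because $d_B(s,s)=0$, and $\pi_B\ge h$ on $Z$ by (6). $\square$

### 2.2 Locating the optimal budget

Let $b_a:=c_a(u_a-w_a)\ge0$ be the budget at which the two terms of (2) are equal. For a path $P_{s,t}$ and a set $Q$ of arcs, define $\alpha$ and $\beta\ge0$ as the coefficients of the affine function

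$$\alpha+\beta\lambda:=\sum_{a\in P_{s,t}\cap Q}\Big(w_a+\frac{\lambda}{c_a}\Big)+\sum_{a\in P_{s,t}\setminus Q}u_a.\tag{8}$$

Each summand is one of the two terms of (2). Therefore

$$d_\lambda(s,t)\le\alpha+\beta\lambda\ \text{ for all }\lambda\ge0,\quad\text{with equality if }Q=\{a:b_a>\lambda\}.\tag{9}$$

In the following algorithm, $\alpha$ and $\beta$ always refer to the current $P_{s,t}$ and the current $Q$.

---

**Algorithm 1**

**Input:** $T,w,l,u,c,t_0,D$. **Output:** an optimal solution and its cost, or "infeasible".

1. Set $B:=0$. Let $Q$ be the list of arcs with $b_a>0$, sorted by increasing $b_a$.
2. **for** each $s\in S$, and each $t\in Z$ in depth-first order from $s$, **do**
3. &emsp;**while** $\alpha+\beta B<h(t)-h(s)$ **do**
4. &emsp;&emsp;If $\beta=0$, **return** "infeasible".
5. &emsp;&emsp;Set $B:=(h(t)-h(s)-\alpha)/\beta$.
6. &emsp;&emsp;Remove from the front of $Q$ all arcs with $b_a\le B$.
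7. **return** $(x,B)$, where $x(e):=\pi_B(v)-\pi_B(p)$ for $e=(p,v)$.

---

**Theorem 1.** *Algorithm 1 solves (RIOVSPT$_\infty$) in $O(n\log n)$ time. Apart from the sort in line 1, it takes $O(n)$ time.*

*Proof.* **Running time.** If an iteration of lines 4–6 removes no arc, then $\alpha$ and $\beta$ are unchanged, so by line 5 it is the last iteration for the current pair $(s,t)$. There are fewer than $2n$ arcs and at most $2n$ pairs, hence fewer than $4n$ iterations.

Keep the arcs of the current depth-first path marked. The sum (8) changes by one summand when an arc enters or leaves this path, or when a marked arc leaves $Q$. There are $O(n)$ such events, and each updates $\alpha$ and $\beta$ in constant time. Two more traversals evaluate (7).

**Lower bound.** Let $\lambda$ be any attainable budget. By Lemma 1 and (9), at every test in line 3 we have

$$h(t)-h(s)\le\alpha+\beta\lambda.$$

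Thus the loop cannot be entered with $\beta=0$, and line 5 always sets $B\le\lambda$. So the answer "infeasible" is correct whenever it is given, and no feasible solution costs less than $B$.

**Feasibility.** Line 5 only increases $B$, so $Q=\{a:b_a>B\}$ at every test in line 3. By the equality in (9), the current pair satisfies (6) when its while loop ends. It continues to do so as $B$ grows. Hence all of (6) holds in line 7. By Lemma 1, $x$ is feasible and $C(x)\le B$. By the lower bound, $x$ is optimal and $C(x)=B$. $\square$

### 2.3 A linear-time variant

This subsection is not needed for Theorem 1. It uses one outside result: a median of $q$ numbers can be found deterministically in $O(q)$ time [15].

**Theorem 2.** *The problem (RIOVSPT$_\infty$) can be solved in $O(n)$ time.*

*Proof.* All arc lengths are constant for $B\ge b:=\max_a b_a$. So the problem is feasible if and only if (6) holds at $b$, which takes $O(n)$ time to check. Assume that it holds. The attainable budgets then form a ray $[B^*,\infty)$ with $B^*\le b$, and by Lemma 1 it suffices to find $B^*$.

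Take two copies of $T$, one directed away from $v_1$ and the other away from $t_0$, and identify their roots. In the resulting tree $H$, let $\delta_B(v)$ be the length of the path from the root to $v$. Each inequality in (6) has the form

$$\delta_B(v)+g(B)\ge0$$

with $g$ affine (initially constant). We store it at $v$.

We shrink $H$, the set of inequalities, and a closed interval $I$, initially $[0,b]$. The invariant is that $B^*\in I$, and that a budget $B\in I$ satisfies all stored inequalities exactly when $B\ge B^*$. With $m$ arcs and $k\ge1$ inequalities left, put $N:=m+k-1$. While $N>0$, perform the following round.

**Step 1: form comparisons.** At each of the $m+1$ nodes, pair up the inequalities, leaving at most one unpaired. Each pair gives two affine functions $g,g'$ to compare. So does each arc, namely the two terms of (2). The number of comparisons is

$$q\ge m+\frac{k-(m+1)}2=\frac N2.$$

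Assign to each comparison the budget at which its two functions cross, or $0$ if their slopes are equal.

**Step 2: test the median.** Let $\mu$ be a median of these $q$ numbers. If $\mu$ lies in the interior of $I$, test the inequalities at $\mu$ by one traversal of $H$. Replace $I$ by $I\cap(-\infty,\mu]$ if they all hold, and by $I\cap[\mu,\infty)$ otherwise.

In every case $I$ now lies on one side of $\mu$, so at least $q/2$ of the numbers lie outside its interior. In each corresponding comparison, one function is at most the other throughout $I$. Call these comparisons *decided*.

**Step 3: prune.** From each decided pair, delete the inequality with the larger function (either one in case of a tie), since the other implies it on $I$. Each decided arc has affine length on $I$. Add this length to the function $g$ of every inequality stored at or below the head of the arc, and contract the arc. One top-down traversal, carrying the sum of the decided lengths, performs all additions and contractions. These operations preserve the invariant.

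A round takes $O(N)$ time, and each decided comparison lowers $N$ by one. So $N$ falls to at most $3N/4$. Initially $N<4n$, and all rounds together take $O(n)$ time. When $N=0$, no arc and a single inequality $g(B)\ge0$ remain, and $B^*$ is its least solution in $I$. $\square$

## 3 An example and a comparison

### 3.1 A worked example

Let $T$ have the edges $(v_1,v_2)$, $(v_2,t_0)$, $(v_2,t_1)$, with $w=(4,6,1)$, $u=(10,10,3)$, $l\equiv0$, $c\equiv1$ and $D=7$. If the traversal from $t_0$ visits $v_1$ before $t_1$, Algorithm 1 raises the budget four times.

| $(s,t)$ | Violated inequality | New $B$ | Arc leaving $Q$ |
|---|---|---|---|
| $(v_1,t_1)$ | $5+2B\ge7$ | $1$ | $(t_1,v_2)$ |
| $(t_0,v_1)$ | $-10+2B\ge-7$ | $3/2$ | none |
| $(t_0,t_1)$ | $-5+2B\ge0$ | $5/2$ | $(v_2,t_1)$ |
| $(t_0,t_1)$ | $-3+B\ge0$ | $3$ | none |

Formula (7) gives the potentials $0,4,7,7$ at $v_1,v_2,t_0,t_1$. Thus $x=(4,3,3)$ is optimal, with cost $3$.

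### 3.2 Comparison with the earlier proof

The table compares Sections 2.1 and 2.2 with the shorter of the two proofs in [6], the direct solver of its Section 2.5.

| Task | Direct solver of [6] | This paper |
|---|---|---|
| Characterize attainable budgets | Theorem 1, quoted from [4], converted into three margin families by Lemma 7 and Theorem 7 | Lemma 1, proved directly |
| Construct a solution | Filling procedure, verified in two cases using merge nodes (Lemma 13) | Formula (7), within the same lemma |
| Show that a least attainable budget exists | Continuity and closedness (Lemma 11) | No separate argument |
| Compute that budget | Binary search, then interpolation (Lemma 12) | Lines 3–6 |
| Handle infeasible and zero-cost instances | Two preliminary tests | The same loop |
| Time after sorting | $O(n\log n)$ | $O(n)$ |

We have not run computational experiments and make no claim about practical speed.

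## 4 Conclusion

Once each edge is replaced by two opposite arcs, (RIOVSPT$_\infty$) asks for the least budget at which certain distances from two nodes are large enough. This gives a short proof of the $O(n\log n)$ theorem of [6]. It also gives the linear-time algorithm asked for in the conclusion of that paper.

The same conclusion proposes prescribing several paths at once. If several root–leaf paths must have length exactly $D$, add their leaves to $S$. Lemma 1 and Algorithm 1 apply unchanged, and the running time becomes $O(n\log n+|S|\,n)$. Our arguments rely on the uniqueness of paths in a tree, and they leave open the question in [6] about wider graph classes.
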